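# Quadratic growth in the boundary control of quasilinear elliptic equations with measurable coefficients: a capacitary Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Neumann control of a nonmonotone quasilinear elliptic equation, with uniformly bounded controls, on a Lipschitz domain of any dimension. The diffusion matrix is of class $C^2$ in the state and only measurable in space. We assume that the coupling of state and control in the boundary cost is dominated by the Hamiltonian, as it is for separated costs. A control is then a strong local minimizer with quadratic growth of the state in $H^1$ if and only if it satisfies Pontryagin's principle and a capacitary inequality, and a generalized second variation is positive. A version in $W^{1,p}$, with $p<2$ close to $2$, covers transversal bang-bang controls. For box constraints and smooth costs, under a weighted form of the coupling assumption, we characterize growth in weighted $L^2$ norms by a pointwise inequality and the classical second derivative. An integrability condition on the weight replaces the uniform Legendre bound.

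**Keywords:** optimal control, Neumann boundary control, quasilinear elliptic equation, measurable coefficients, strong local minimum, second-order optimality conditions, capacity.

## 1. Introduction

We consider optimal control problems with the state equation

$$
\begin{cases}-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=0&\text{in }\Omega\subset\mathbb R^n,\\ a(x,y)\nabla y\cdot\vec n=u&\text{on }\Gamma=\partial\Omega .\end{cases}\tag{1.1}
$$

In heat conduction, $u$ is a boundary flux and $a$ a temperature-dependent conductivity. The conductivity of a composite body jumps across interfaces and may be anisotropic, so we allow $a$ to be a matrix that is merely measurable in $x$. Its dependence on $y$ makes the operator nonmonotone.

Casas and Dhamo (2011, Theorem 6.2) treated plane polygons and continuous scalar coefficients, building on the distributed case in Casas and Tröltzsch (2009). They proved quadratic growth in $L^2(\Gamma)$, within an $L^\infty(\Gamma)$ neighbourhood of a stationary control $\bar u$, under two conditions. The second derivative of the cost must be positive on the nonzero critical directions, and the Hamiltonian must satisfy, for some $\mu,\tau>0$,

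$$
\bar H_{uu}(x)\ge\mu\quad\text{wherever }|\bar H_u(x)|\le\tau .\tag{1.2}
$$

Their analysis uses states in $W^{1,q}(\Omega)$ with $q>n$. For $n\ge3$ this regularity can fail when the coefficients are measurable; see Meyers (1963). Condition (1.2) excludes degenerate control costs and transversal bang-bang controls.

Later work relaxed some of these restrictions. Casas and Tröltzsch (2012) obtained $L^2$ neighbourhoods under a Legendre-type hypothesis. Bayen, Bonnans and Silva (2014) characterized $L^2$ growth at strong minima for semilinear equations. Clason, Nhu and Rösch (2021) gave no-gap conditions for a quasilinear equation that is nonsmooth in $y$, with distributed control and a Tikhonov term. Nonsmoothness in $y$ is not treated here.

Without a Legendre condition, the theory has mainly concerned semilinear and bilinear equations. We refer to Casas (2012), Fuica and Jork (2026), and Casas, Wachsmuth and Wachsmuth (2018), whose boundary control results are two-dimensional. No-gap conditions based on second subderivatives were developed by Christof and Wachsmuth (2018) and Wachsmuth and Wachsmuth (2022). Wachsmuth (2026) reached arbitrary dimensions for semilinear bang-bang problems by using Bessel potential spaces.

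Our results hold on Lipschitz domains in every dimension $n\ge2$, for uniformly bounded controls and data satisfying Assumptions 2.1–2.3 and 4.1. They concern strong minima, for which only the states need to be close. The first two allow nonconvex control sets and costs that are nonsmooth in $u$. They require the coupling condition (M) of Section 6, which is automatic for a boundary cost $l_0(x,y)+l_1(x,u)$.

1. Quadratic growth of the state in $H^1(\Omega)$ is equivalent to Pontryagin's principle, the capacitary inequality (5.4), and positivity of a generalized second variation (Theorem 6.1 and Corollary 6.1). Thus (5.4) is the exact substitute for (1.2) in the energy norm.
2. For $p<2$ close to $2$, growth in $W^{1,p}(\Omega)$ has a similar characterization, which includes transversal bang-bang controls. If $n=2$, the Legendre-type inequality in it is assumed rather than shown to be necessary.
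3. For box constraints and $C^2$ costs, growth of order $\int_\Gamma|u-\bar u|^2/m$ is equivalent to the same pointwise growth of the Hamiltonian together with positivity of the classical second derivative on the critical cone (Theorem 6.2). Any positive $m\in L^{n-1}(\Gamma)$ is allowed, subject to the coupling condition (6.6), which is automatic for bounded $m$ or separated costs. The case $n=2$, $m\equiv1$ contains the theorem of Casas and Dhamo. In the plane, $L^1$ cannot be replaced by weak $L^1$.

The proofs avoid differentiating the control-to-state mapping. We expand the cost exactly and use the fact that the gradients of the state and the adjoint state are compact multipliers from $W^{1,p}(\Omega)$ into $L^{p'}(\Omega)$. Several ingredients come from elsewhere. Morrey-type spaces for equations with nonsmooth data appear in Gröger and Recke (2006). The trace and capacitary inequalities are due to Adams and Maz'ya; see Maz'ya (2011). The generalized second variation and the associated contradiction argument follow the scheme of Christof and Wachsmuth (2018).

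Sections 2 and 3 deal with the state equation and its linearization. Section 4 introduces the control problem and expands the cost. Pontryagin's principle and its quantitative forms are studied in Section 5, and the second-order conditions in Section 6. The appendix contains the trace and regularity estimates.

## 2. Study of the state equation

**Assumption 2.1** *$\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set with Lipschitz boundary $\Gamma$ and surface measure $\sigma$.*

**Assumption 2.2** *The functions $a:\Omega\times\mathbb R\to\mathbb R^{n\times n}$ and $f:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$. There are $\alpha_a,\alpha_f>0$ and a set $E\subset\Omega$ of positive measure such that*

$$
a(x,y)\xi\cdot\xi\ge\alpha_a|\xi|^2,\qquad f_y(x,y)\ge\alpha_f\chi_E(x).
$$

*Moreover, $f(\cdot,0)\in L^{\bar q}(\Omega)$ for some $\bar q>n/2$, and $a,a_y,a_{yy},f_y,f_{yy}$ are bounded on $\Omega\times[-M,M]$ for every $M$.*

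**Assumption 2.3** *$U$ is a measurable multifunction on $\Gamma$ whose values are nonempty closed subsets of a fixed interval $[-M_0,M_0]$. The set $U_{ad}$ of feasible controls consists of its measurable selections.*

We write $\|\cdot\|_{1,q}$ for the norm of $W^{1,q}=W^{1,q}(\Omega)$, and $q'=q/(q-1)$. Equations are understood weakly, and values on $\Gamma$ are traces.

All measures $\nu$ on $\bar\Omega$ considered below are absolutely continuous with respect to $dx+d\sigma$. We call $\nu$ a *Morrey measure* if

$$
\nu(B_r(x))\le Kr^\lambda\qquad\forall x\in\mathbb R^n,\ r>0\tag{2.1}
$$

for some $K$ and some $\lambda>n-2$. By Hölder's inequality, $|g|\,dx$ with $g\in L^{\bar q}(\Omega)$ and $|g|\,d\sigma$ with $g\in L^{\bar r}(\Gamma)$, $\bar r>n-1$, are Morrey measures. So are finite sums of Morrey measures. By Lemma A.1, for each Morrey measure there are $s>2$ and $q_1<2$ such that

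$$
W^{1,q}\subset L^s(\nu)\ \text{ compactly, for all }q\ge q_1.\tag{2.2}
$$

The next lemma uses the truncation argument of Hlaváček, Křížek and Malý (1994).

**Lemma 2.1** *Let $A$ be a bounded measurable matrix with $A\xi\cdot\xi\ge\alpha_a|\xi|^2$, let $b\in L^2(\Omega)^n$, and let $c\ge\alpha_f\chi_E$ be bounded. If $w\in H^1(\Omega)$, $wb\in L^2(\Omega)^n$ and*

$$
\int_\Omega\{(A\nabla w+wb)\cdot\nabla\psi+cw\psi\}\,dx=0\qquad\forall\psi\in H^1(\Omega),
$$

*then $w=0$.*

*Proof.* Put $\psi_\varepsilon=\min\{w^+,\varepsilon\}/\varepsilon$ and $b_\varepsilon=\|b\|_{L^2(\{0<w<\varepsilon\})}$, so that $b_\varepsilon\to0$. Testing with $\psi_\varepsilon$ gives

$$
\alpha_a\varepsilon\|\nabla\psi_\varepsilon\|_{L^2}^2+\int_\Omega cw\psi_\varepsilon\,dx\le\varepsilon b_\varepsilon\|\nabla\psi_\varepsilon\|_{L^2}.
$$

Hence $\nabla\psi_\varepsilon\to0$ in $L^2$ and $\int_\Omega cw^+dx=0$. The limit $\chi_{\{w>0\}}$ of $\psi_\varepsilon$ is therefore constant and vanishes on $E$. Thus $w\le0$, and the same argument applies to $-w$. ∎

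**Theorem 2.1** *For every $u\in U_{ad}$, equation (1.1) has a unique solution $y_u\in H^1(\Omega)\cap L^\infty(\Omega)$. For some $\alpha>0$, these solutions form a bounded set in $H^1(\Omega)\cap C^\alpha(\bar\Omega)$. Each belongs to $W^{1,q_0}$ for some $q_0>2$, and $|\nabla y_u|^2dx$ is a Morrey measure.*

*If $u_k,u\in U_{ad}$ and either $u_k\to u$ in $L^1(\Gamma)$ or $y_{u_k}\to y_u$ in $L^1(\Omega)$, then $y_{u_k}\to y_u$ in $H^1(\Omega)\cap C(\bar\Omega)$.*

*Proof.* Write $f(x,y)=f(x,0)+f_0(x,y)y$, where $f_0(x,y)=\int_0^1f_y(x,\theta y)\,d\theta$. For $z\in L^2(\Omega)$, let $z_M$ be its truncation at $\pm M$. The linear Neumann problem with coefficients $a(x,z_M)$, $f_0(x,z_M)$ and data $-f(\cdot,0)$, $u$ is coercive. Its solution depends continuously on $z$ in $L^2(\Omega)$ and is bounded in $H^1(\Omega)$ independently of $z,M,u$. Schauder's theorem yields a fixed point.

Apply Theorem A.1 with $b=0$ and $\nu=(1+|f(\cdot,0)|)dx+M_0d\sigma$. It bounds the fixed point in $L^\infty(\Omega)$ independently of $M$ and $u$. For large $M$ we thus obtain a solution of (1.1), and Theorem A.1 also gives the stated regularity.

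If $y_1,y_2$ are bounded solutions for the controls $u_1,u_2$, then $w=y_2-y_1$ satisfies

$$
\int_\Omega\{(a(x,y_2)\nabla w+wB\nabla y_1)\cdot\nabla\psi+cw\psi\}\,dx=\int_\Gamma(u_2-u_1)\psi\,d\sigma,\tag{2.3}
$$

where $B=\int_0^1a_y(x,y_1+\theta w)\,d\theta$ and $c=\int_0^1f_y(x,y_1+\theta w)\,d\theta$. Lemma 2.1 gives uniqueness.

In either case of the last assertion, uniform convergence follows from compactness and uniqueness. Taking $\psi=w$ in (2.3) gives $\|\nabla w\|_{L^2}^2\le C\|w\|_{L^\infty}$, and hence convergence in $H^1(\Omega)$. ∎

## 3. The linearized equation

From now on $\bar u\in U_{ad}$ is fixed and $\bar y=y_{\bar u}$. A bar over a coefficient denotes evaluation at $(x,\bar y(x))$ or $(x,\bar y(x),\bar u(x))$.

For $u\in U_{ad}$, put $w_u=y_u-\bar y$. Let $B_u,c_u$ be the coefficients in (2.3) for $y_1=\bar y$, $y_2=y_u$, and define

$$
\langle T_uz,\psi\rangle=\int_\Omega\{(a(x,y_u)\nabla z+zB_u\nabla\bar y)\cdot\nabla\psi+c_uz\psi\}\,dx .
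$$

Then $T:=T_{\bar u}$ is the linearized state operator. Identifying a function $v$ on $\Gamma$ with the functional $\psi\mapsto\int_\Gamma v\psi\,d\sigma$, we have

$$
T_uw_u=u-\bar u.\tag{3.1}
$$

We denote the norm of $v$ in $(W^{1,p'})^*$ by $[v]_p$.

**Lemma 3.1** *Let $g\in L^{q_0}(\Omega)$, $q_0>2$, and suppose that $g^2dx$ is a Morrey measure. For all $p\le2$ sufficiently close to $2$, the map $z\mapsto gz$ is compact from $W^{1,p}$ into $L^{p'}(\Omega)$.*

*Proof.* Take $s$ from (2.2) for $\nu=g^2dx$. If $p'<s$, Hölder's inequality gives

$$
\int_\Omega|gz|^{p'}dx\le\|z\|_{L^s(\nu)}^{p'}\Big(\int_\Omega|g|^{p'(s-2)/(s-p')}dx\Big)^{1-p'/s}.
$$

The exponent of $|g|$ tends to $2$ as $p\to2$, so the last integral is finite for $p$ close to $2$. Now use (2.2). ∎

We shall use the following result of Gröger (1989). If $A$ is bounded, measurable and uniformly elliptic, then

$$
\langle T^Az,\psi\rangle=\int_\Omega(A\nabla z\cdot\nabla\psi+z\psi)\,dx\tag{3.2}
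$$

defines an isomorphism $W^{1,q}\to(W^{1,q'})^*$ for all $q\ge2$ close to $2$. Applying this to $A^\top$ and taking adjoints gives the same conclusion for $q<2$ close to $2$.

**Theorem 3.1** *There is $p_1<2$ such that $T:W^{1,q}\to(W^{1,q'})^*$ is an isomorphism for $p_1<q<p_1'$. For $p\in(p_1,2]$,*

$$
\|T_u-T\|_{\mathcal L(W^{1,p},(W^{1,p'})^*)}\le C\|w_u\|_{L^\infty(\Omega)}.\tag{3.3}
$$

*Consequently, for each such $p$ there is $\varepsilon_0>0$ such that*

$$
C^{-1}[u-\bar u]_p\le\|w_u\|_{1,p}\le C[u-\bar u]_p\qquad\text{if }\|w_u\|_{L^\infty(\Omega)}\le\varepsilon_0 .\tag{3.4}
$$

*Proof.* By Lemma 3.1 with $g=|\nabla\bar y|$, the operator $T-T^{\bar a}$ is compact for $q$ close to $2$. Hence $T$ is Fredholm of index zero. For $q\ge2$ it is injective by Lemma 2.1. For $q<2$ its range is closed and contains $H^1(\Omega)^*$, which is dense in $(W^{1,q'})^*$, so it is surjective. In both cases it is an isomorphism.

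The coefficients $a(\cdot,y_u),B_u,c_u$ differ from $\bar a,\bar a_y,\bar f_y$ by at most $C\|w_u\|_{L^\infty}$. Together with Lemma 3.1, this proves (3.3). Then (3.4) follows from (3.1). ∎

## 4. The control problem

We consider

$$
(\mathcal P)\qquad\min_{u\in U_{ad}}J(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u,u)\,d\sigma .
$$

**Assumption 4.1** *$L$ and $l$ are measurable in $x$ and of class $C^2$ in $y$, and $l,l_y,l_{yy}$ are continuous in $(y,u)$. We have $L(\cdot,0)\in L^1(\Omega)$, $L_y(\cdot,0)\in L^{\bar q}(\Omega)$ and $l_y(\cdot,0,0)\in L^{\bar r}(\Gamma)$ for some $\bar r>n-1$. For each $M$ there are $C_M$ and $\psi_M\in L^1(\Gamma)$ such that, for $|y|,|s|,|s'|\le M$,*

$$
|L_{yy}(x,y)|\le C_M,\qquad|l_{yy}(x,y,s)|\le C_M,\qquad|l(x,y,s)|\le\psi_M(x),
$$

$$
|l_y(x,y,s)-l_y(x,y,s')|\le C_M|s-s'|.
$$

Assumptions 2.1–2.3 and 4.1 remain in force in Sections 4–6.

We call $\bar u$ a *strong local minimizer* if, for some $\varepsilon>0$, it minimizes $J$ among the feasible controls with $\|w_u\|_{L^\infty(\Omega)}\le\varepsilon$. By Theorem 2.1, using the $L^1(\Omega)$ norm gives the same notion. Moreover, each such neighbourhood contains an $L^1(\Gamma)$ neighbourhood of $\bar u$ in $U_{ad}$.

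By Theorem 3.1 there is a unique adjoint state $\bar\varphi\in H^1(\Omega)$ with

$$
\langle T\psi,\bar\varphi\rangle=\int_\Omega\bar L_y\psi\,dx+\int_\Gamma\bar l_y\psi\,d\sigma\qquad\forall\psi\in H^1(\Omega).\tag{4.1}
$$

Theorem A.1 applies to this equation with $A=\bar a^\top$, $b=\bar a_y\nabla\bar y$ and $c=\bar f_y$. Thus $\bar\varphi$ is continuous on $\bar\Omega$, and Lemma 3.1 applies to $|\nabla\bar\varphi|$.

We fix $p_0\in[\max\{p_1,3/2\},2)$, depending on $\bar u$ and the data, such that the following maps are compact on $W^{1,p}$ for all $p\in(p_0,2]$:

$$
z\mapsto z\nabla\bar y,\ z\nabla\bar\varphi\in L^{p'}(\Omega)^n,\qquad z\mapsto z\in L^2(\Omega),\qquad z\mapsto z|_\Gamma\in L^2(\Gamma).\tag{4.2}
$$

In the sequel, $p\in(p_0,2]$.

With the Hamiltonian $H(x,y,u,\varphi)=l(x,y,u)+\varphi u$, we set

$$
h(x,s)=H(x,\bar y,s,\bar\varphi)-H(x,\bar y,\bar u,\bar\varphi),\qquad D(u)=\int_\Gamma h(x,u)\,d\sigma,
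$$

$$
e(x,s)=l_y(x,\bar y,s)-l_y(x,\bar y,\bar u),\qquad e_u(x)=e(x,u(x)),
$$

and

$$
Q(z)=\int_\Omega\big\{(\bar L_{yy}-\bar\varphi\bar f_{yy})z^2-\nabla\bar\varphi\cdot[z^2\bar a_{yy}\nabla\bar y+2z\bar a_y\nabla z]\big\}dx+\int_\Gamma\bar l_{yy}z^2d\sigma .
$$

By (4.2), $Q$ is a bounded quadratic form on $W^{1,p}$.

**Theorem 4.1** *For every $u\in U_{ad}$,*

$$
J(u)-J(\bar u)=D(u)+\int_\Gamma e_uw_u\,d\sigma+R(u),\qquad|R(u)|\le C\|w_u\|_{1,p}^2 .\tag{4.3}
$$

*If $u_k\to\bar u$ in $L^1(\Gamma)$, $t_k>0$ and $w_{u_k}/t_k\rightharpoonup z$ in $W^{1,p}$, then $R(u_k)/t_k^2\to Q(z)/2$.*

*Proof.* Write $w=w_u$. For $g\in\{a,f,L\}$, put $\hat g=\int_0^1(1-\theta)g_{yy}(x,\bar y+\theta w)\,d\theta$. Define $\hat l$ in the same way from $l_{yy}(x,\bar y+\theta w,u)$. Taylor's formula gives

$$
J(u)-J(\bar u)=\int_\Omega(\bar L_yw+\hat Lw^2)\,dx+\int_\Gamma\{l(x,\bar y,u)-l(x,\bar y,\bar u)+(\bar l_y+e_u)w+\hat lw^2\}\,d\sigma .
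$$

By (4.1) and (3.1),

$$
\int_\Omega\bar L_yw\,dx+\int_\Gamma\bar l_yw\,d\sigma=\int_\Gamma\bar\varphi(u-\bar u)\,d\sigma-\langle(T_u-T)w,\bar\varphi\rangle .
$$

Hence the identity in (4.3) holds with

$$
R(u)=\int_\Omega\big\{(\hat L-\bar\varphi\hat f)w^2-\nabla\bar\varphi\cdot[w^2\hat a\nabla\bar y+wB_u\nabla w]\big\}dx+\int_\Gamma\hat lw^2d\sigma .
$$

The averaged coefficients are uniformly bounded. The two gradient terms are therefore bounded by $C\|w\nabla\bar\varphi\|_{L^2}\|w\nabla\bar y\|_{L^2}$ and $C\|w\nabla\bar\varphi\|_{L^{p'}}\|\nabla w\|_{L^p}$. The estimate of $R$ follows from (4.2).

Along $u_k$, Theorem 2.1 shows that $\hat a,\hat f,\hat L,\hat l$ converge in measure to one half of the corresponding barred second derivatives, and that $B_{u_k}\to\bar a_y$ uniformly. Put $z_k=w_{u_k}/t_k$. Its images under the maps (4.2) converge strongly, so all terms not containing $\nabla z_k$ converge. In the remaining term, $z_kB_{u_k}^\top\nabla\bar\varphi$ converges strongly in $L^{p'}$ and $\nabla z_k$ weakly in $L^p$. ∎

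## 5. Pontryagin's principle and the Legendre condition

Pontryagin's principle is the statement

$$
h(x,s)\ge0\qquad\forall s\in U(x),\ \text{for a.e. }x\in\Gamma .\tag{5.1}
$$

**Theorem 5.1** *Let $g\ge0$ be a Carathéodory function and $\varepsilon>0$. Suppose that $J(u)\ge J(\bar u)+\int_\Gamma g(x,u)\,d\sigma$ for all feasible $u$ with $\|w_u\|_{L^\infty}\le\varepsilon$. Then $h(x,s)\ge g(x,s)$ for a.e. $x$ and all $s\in U(x)$. In particular, strong local minimizers satisfy (5.1).*

*Proof.* There are countably many feasible controls whose values are dense in $U(x)$ for a.e. $x$; see Rockafellar and Wets (1998, Chapter 14). It therefore suffices to prove $h(x,u)\le g(x,u)-\eta$ only on a null set, for each fixed $u\in U_{ad}$ and $\eta>0$.

Otherwise this inequality holds on sets $F_k$ with $0<\rho_k:=\sigma(F_k)\to0$. Let $u_k=u$ on $F_k$ and $u_k=\bar u$ elsewhere. Then $w_{u_k}\to0$ uniformly, and $\rho_k^{-1/2}(u_k-\bar u)\rightharpoonup0$ in $L^2(\Gamma)$. Compactness of the trace and (3.4) give $\|w_{u_k}\|_{1,2}=o(\rho_k^{1/2})$. Also, $\|e_{u_k}\|_{L^2(\Gamma)}\le C\rho_k^{1/2}$. By (4.3),

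$$
J(u_k)-J(\bar u)=D(u_k)+o(\rho_k)\le\int_\Gamma g(x,u_k)\,d\sigma-\eta\rho_k+o(\rho_k),
$$

a contradiction. ∎

In place of (1.2) we shall use the condition

$$
\exists\mu>0:\qquad D(u)\ge\mu[u-\bar u]_p^2\qquad\forall u\in U_{ad}.\tag{L$_p$}
$$

It implies (5.1), because a feasible control may be replaced by $\bar u$ on any measurable set. Applying it to $\max\{u,\bar u\}$ and $\min\{u,\bar u\}$ and adding, we also obtain

$$
D(u)\ge\frac\mu2\big[\,|u-\bar u|\,\big]_p^2\ge c\|u-\bar u\|_{L^1(\Gamma)}^2\tag{5.2}
$$

with $c>0$.

We now express (L$_p$) through the pointwise behaviour of the Hamiltonian. For $t>0$, let

$$
\omega(x,t)=\max\{|s-\bar u(x)|:\ s\in U(x),\ h(x,s)\le t|s-\bar u(x)|\}.
$$

The maximum is taken over a compact set containing $\bar u(x)$. By measurable selection, it is attained by a feasible control $u^t$. For measurable $F\subset\Gamma$, put

$$
\operatorname{cap}(F)=\inf\{\|\psi\|_{1,2}^2:\ \psi\in H^1(\Omega),\ \psi\ge1\ \ \sigma\text{-a.e. on }F\}.
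$$

If (5.1) holds, then distinguishing the cases $h\le t|s-\bar u|$ and $h>t|s-\bar u|$ gives

$$
t|s-\bar u(x)|\le h(x,s)+t\,\omega(x,t)\qquad\forall s\in U(x).\tag{5.3}
$$

**Theorem 5.2** *Assume (5.1).*

*(1) Condition* (L$_2$) *holds if and only if there is $K$ such that*

$$
\int_F\omega(x,t)\,d\sigma\le Kt\operatorname{cap}(F)\qquad\text{for all }t>0\text{ and all measurable }F\subset\Gamma .\tag{5.4}
$$

*(2) Let $p<2$. Condition* (L$_p$) *holds if, for some $K$ and some $\lambda\ge0$ with $\lambda>n-p'$,*

$$
\int_{\Gamma\cap B_r}\omega(x,t)\,d\sigma\le Ktr^\lambda\qquad\text{for all }t>0\text{ and all balls }B_r.\tag{5.5}
$$

*In particular, $\lambda=n-2$ suffices. Conversely,* (L$_p$) *implies (5.5) for $r\le1$ with $\lambda=2n/p'-2$.*

*Proof. Necessity.* Let $u=u^t$ on $F$ and $u=\bar u$ elsewhere, and put $I=\int_F\omega(x,t)\,d\sigma$. Then $D(u)\le tI$. If $\psi\ge1$ on $F$, (5.2) yields

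$$
I\le\int_\Gamma|u-\bar u|\psi\,d\sigma\le(2tI/\mu)^{1/2}\|\psi\|_{1,p'} .
$$

Thus $I\le(2t/\mu)\|\psi\|_{1,p'}^2$. For $p=2$ this is (5.4). For $F=\Gamma\cap B_r$, take a cutoff function with $\|\psi\|_{1,p'}\le Cr^{n/p'-1}$ to obtain the converse in (2).

*Sufficiency.* Given $\psi\in W^{1,p'}$, apply (5.3) with $t=2^j$ on $\{2^{j-1}<|\psi|\le2^j\}$ and sum over $j\in\mathbb Z$:

$$
\int_\Gamma|u-\bar u||\psi|\,d\sigma\le D(u)+S(\psi),\qquad S(\psi):=\sum_j2^j\int_{\Gamma\cap\{|\psi|>2^{j-1}\}}\omega(x,2^j)\,d\sigma .
$$

It is enough to show $S(\psi)\le C\|\psi\|_{1,p'}^2$. Indeed, optimizing over multiples of $\psi$ then gives $[u-\bar u]_p^2\le4CD(u)$.

In case (1) we use Maz'ya's truncations $\psi_j=\min\{1,(2^{2-j}|\psi|-1)^+\}$, which equal $1$ where $|\psi|\ge2^{j-1}$. Their gradients are supported on the disjoint sets $\{2^{j-2}<|\psi|<2^{j-1}\}$. Hence

$$
S(\psi)\le K\sum_j4^j\|\psi_j\|_{1,2}^2\le16K\|\nabla\psi\|_{L^2}^2+K\sum_j4^j\big|\Omega\cap\{|\psi|>2^{j-2}\}\big|\le C\|\psi\|_{1,2}^2 .
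$$

In case (2), the measures $\nu_j=2^{-j}\omega(\cdot,2^j)\,d\sigma$ satisfy (2.1) uniformly in $j$, with the exponent from (5.5). Lemma A.1 with $q=s=p'$ and Chebyshev's inequality give

$$
S(\psi)=\sum_j4^j\nu_j(\{|\psi|>2^{j-1}\})\le C\sum_j4^j\min\{1,(2^{-j}\|\psi\|_{1,p'})^{p'}\}\le C\|\psi\|_{1,p'}^2 .
$$

The last step uses $p'>2$. ∎

**Remark 5.1** If $h(x,s)\ge\mu|s-\bar u(x)|^2$, then $\omega\le t/\mu$, and (5.4) follows from the trace theorem.

If instead $U=[u_a,u_b]$, $h(x,s)=\bar d(x)(s-\bar u(x))\ge0$ and $\bar d\ne0$ a.e., then $\omega=(u_b-u_a)\chi_{\{|\bar d|\le t\}}$. Thus (5.5) with $\lambda=n-2$ follows from

$$
\sigma(B_r\cap\{|\bar d|\le t\})\le Ktr^{n-2}.
$$

For $n=2$ this is the usual structural assumption on bang-bang controls. In any dimension it holds if $\Gamma$ and $\bar d$ are $C^1$ and the switching is transversal, that is, the tangential gradient of $\bar d$ does not vanish on $\{\bar d=0\}$.

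## 6. Second-order optimality conditions

The coupling of state and control in $l$ is restricted by

$$
|e(x,s)|^2\le C|h(x,s)|\qquad\forall s\in U(x),\ \text{for a.e. }x\in\Gamma.\tag{M}
$$

This holds if $l=l_0(x,y)+l_1(x,u)$, since then $e=0$. It holds for arbitrary $l$ if $h(x,s)\ge\mu|s-\bar u(x)|^2$. Under (M) and (5.1), we have $\|e_u\|^2_{L^2(\Gamma)}\le CD(u)$, and hence

$$
D(u)+t\int_\Gamma e_uz\,d\sigma\ge\tfrac12D(u)-Ct^2\|z\|_{L^2(\Gamma)}^2 .\tag{6.1}
$$

For $z\in W^{1,p}$, we define the *second variation*

$$
\mathcal J_p(z)=Q(z)+\inf\ \liminf_{k\to\infty}\frac2{t_k^2}\Big(D(u_k)+t_k\int_\Gamma e_{u_k}z\,d\sigma\Big).\tag{6.2}
$$

The infimum is taken over all sequences $0<t_k\to0$ and $u_k\in U_{ad}$ with $(u_k-\bar u)/t_k\rightharpoonup Tz$ in $(W^{1,p'})^*$, and $\inf\emptyset=+\infty$. When $e=0$, it is the weak second subderivative of $D$ on $U_{ad}$. We evaluate it in the proof of Theorem 6.2.

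**Lemma 6.1** *Assume* (M) *and* (L$_p$)*. Let $0<t_k\to0$ and $u_k\in U_{ad}$ satisfy $D(u_k)\le Ct_k^2$, and put $z_k=w_{u_k}/t_k$. Then $u_k\to\bar u$ in $L^1(\Gamma)$ and $\|z_k\|_{1,p}^2\le CD(u_k)/t_k^2$ for large $k$. Moreover, $z_k\rightharpoonup z$ in $W^{1,p}$ if and only if $(u_k-\bar u)/t_k\rightharpoonup Tz$. In that case*

$$
\frac{2(J(u_k)-J(\bar u))}{t_k^2}=Q(z)+\frac2{t_k^2}\Big(D(u_k)+t_k\int_\Gamma e_{u_k}z\,d\sigma\Big)+o(1).\tag{6.3}
$$

*Proof.* The convergence of $u_k$ follows from (5.2), and then $w_{u_k}\to0$ uniformly. The estimate of $z_k$ follows from (3.4) and (L$_p$). The equivalence holds because $T_{u_k}z_k=(u_k-\bar u)/t_k$ and $T_{u_k}\to T$ in norm. Finally, $e_{u_k}/t_k$ is bounded in $L^2(\Gamma)$ and $z_k\to z$ in $L^2(\Gamma)$, so Theorem 4.1 gives (6.3). ∎

**Theorem 6.1** *Let $\bar u\in U_{ad}$ satisfy* (M)*, and let $p\in(p_0,2]$. Consider the following statements.*

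*(a) There are $\delta,\varepsilon>0$ such that*

$$
J(u)\ge J(\bar u)+\delta\|y_u-\bar y\|_{1,p}^2\qquad\forall u\in U_{ad}\text{ with }\|y_u-\bar y\|_{L^\infty(\Omega)}\le\varepsilon .
$$

*(b) Condition* (L$_p$) *holds, and $\mathcal J_p(z)>0$ for all $z\in W^{1,p}\setminus\{0\}$.*

*If $p=2$ or $n\ge3$, then (a) and (b) are equivalent. If $n=2$ and $p<2$, they are equivalent provided* (L$_p$) *holds. In every case, (b) implies that for some $\delta,\varepsilon>0$*

$$
J(u)\ge J(\bar u)+\delta\big(D(u)+\|y_u-\bar y\|_{1,p}^2\big)\qquad\forall u\in U_{ad}\text{ with }\|y_u-\bar y\|_{L^\infty(\Omega)}\le\varepsilon.\tag{6.4}
$$

*Proof. Step 1: (b) implies (6.4), and hence (a).* Otherwise there are feasible $u_k$ with $w_{u_k}\to0$ uniformly and

$$
J(u_k)-J(\bar u)<t_k^2/k,\qquad t_k^2:=D(u_k)+\|w_{u_k}\|_{1,p}^2 .
$$

The numbers $t_k$ are bounded. They are positive, since $t_k=0$ would give $u_k=\bar u$. By Theorem 2.1, $w_{u_k}\to0$ in $H^1(\Omega)$. Then (4.3) gives $D(u_k)\to0$, so $t_k\to0$.

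Lemma 6.1 applies, and along a subsequence $z_k\rightharpoonup z$. By (6.3), $\mathcal J_p(z)\le0$, so $z=0$. Now (6.3) shows that $D(u_k)/t_k^2\to0$, and therefore $\|z_k\|_{1,p}\to0$. This contradicts $D(u_k)/t_k^2+\|z_k\|_{1,p}^2=1$.

*Step 2: (a) and* (L$_p$) *imply positivity of $\mathcal J_p$.* Take sequences as in (6.2) with finite lower limit, and pass to a subsequence realizing it. By (6.1), $D(u_k)\le Ct_k^2$. Lemma 6.1 and (a) show that the right-hand side of (6.3) is at least $2\delta\|z_k\|_{1,p}^2$ for large $k$. Weak lower semicontinuity of the norm gives $\mathcal J_p(z)\ge2\delta\|z\|_{1,p}^2$.

*Step 3: (a) implies* (L$_p$) *if $p=2$ or $n\ge3$.* In these cases $p'\le n$, because $p>3/2$. Theorem 5.1 gives (5.1).

We claim that there are $r,\mu_0>0$ such that $D(u)\ge\mu_0[u-\bar u]_p^2$ whenever $u$ is feasible and $u-\bar u$ vanishes outside a ball of radius $r$. If not, there are feasible $u_k$ and points $x_k\to x_0\in\Gamma$ such that $u_k=\bar u$ outside $B_{1/k}(x_k)$ and

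$$
0\le D(u_k)<t_k^2/k,\qquad t_k:=[u_k-\bar u]_p .
$$

Then $u_k\to\bar u$ in $L^1(\Gamma)$. By (3.4), $z_k=w_{u_k}/t_k$ satisfies $C^{-1}\le\|z_k\|_{1,p}\le C$ for large $k$. Along a subsequence, $z_k\rightharpoonup z$, and $(u_k-\bar u)/t_k\rightharpoonup Tz$ by (3.1) and (3.3).

The functional $Tz$ annihilates all functions in $W^{1,p'}$ that vanish near $x_0$. These functions are dense, since points have zero $p'$-capacity for $p'\le n$. Thus $z=0$. Theorem 4.1 and (M) now give $(J(u_k)-J(\bar u))/t_k^2\to0$, whereas (a) bounds this quotient below by $\delta C^{-2}$. The claim follows.

Partition $\Gamma$ into measurable sets $\Gamma_1,\dots,\Gamma_N$, each contained in a ball of radius $r$. Given $u\in U_{ad}$, let $u^j=u$ on $\Gamma_j$ and $u^j=\bar u$ elsewhere. Then

$$
D(u)=\sum_{j=1}^ND(u^j)\ge\mu_0\sum_{j=1}^N[u^j-\bar u]_p^2\ge\frac{\mu_0}N[u-\bar u]_p^2 .\qquad∎
$$

Combining Theorems 5.2 and 6.1 gives the following.

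**Corollary 6.1** *Let $\bar u\in U_{ad}$ satisfy* (M)*.*

*(1) Statement (a) holds with $p=2$ if and only if (5.1) and (5.4) hold and $\mathcal J_2(z)>0$ for all $z\ne0$.*

*(2) Suppose that (5.1) holds and that (5.5) holds with $\lambda=n-2$. For each $p\in(p_0,2)$, statement (a) holds if and only if $\mathcal J_p(z)>0$ for all $z\ne0$.*

**Remark 6.1** Condition (M) cannot simply be omitted. For $a=I$, $f=y$, $L=0$, $l=yu$, $U=[-1,1]$ and $\bar u=0$, we have $J(u)=\|y_u\|_{1,2}^2$. Thus (a) holds, although $h\equiv0$.

We turn to the classical form of the conditions. Let $U(x)=[u_a(x),u_b(x)]$, and let $l$ be of class $C^2$ in $(y,u)$, with Hessian bounded on bounded sets uniformly in $x$. We write $\bar H_u=\bar l_u+\bar\varphi$, $\bar H_{yu}=\bar l_{yu}$ and $\bar H_{uu}=\bar l_{uu}$.

Let $m:\Gamma\to(0,\infty)$ be measurable and satisfy

$$
\int_{\Gamma\cap B_r}m\,d\sigma\le Kr^{n-2}\qquad\text{for all balls }B_r.\tag{6.5}
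$$

By Hölder's inequality, every positive $m\in L^{n-1}(\Gamma)$ has this property. Instead of (M) we assume

$$
|e(x,s)|^2\le C|s-\bar u(x)|^2/m(x)\qquad\forall s\in U(x),\ \text{for a.e. }x\in\Gamma,\tag{6.6}
$$

which is automatic if $m$ is bounded or $l$ is separated.

Let $L^2_m$ be the space with norm $\|\xi\|_m^2=\int_\Gamma\xi^2/m\,d\sigma$, and fix $p\in(p_0,2)$. Lemma A.1, with $\nu=m\,d\sigma$ and $q=s=p'$, and the Cauchy–Schwarz inequality give

$$
[\xi]_p\le C\|\xi\|_m .\tag{6.7}
$$

Thus $z_\xi=T^{-1}\xi\in W^{1,p}$ is defined for $\xi\in L_m^2$. The critical cone is

$$
C_{\bar u}^m=\{\xi\in L_m^2:\ \xi\ge0\text{ where }\bar u=u_a,\ \ \xi\le0\text{ where }\bar u=u_b,\ \ \xi=0\text{ where }\bar H_u\ne0\}.
$$

On it we set

$$
J''(\bar u)\xi^2=Q(z_\xi)+\int_\Gamma(2\bar H_{yu}z_\xi\xi+\bar H_{uu}\xi^2)\,d\sigma .
$$

Every critical direction vanishes outside $\Gamma_0=\{\bar H_u=0,\ u_a<u_b\}$. On this set $\bar H_{yu}^2\le C/m$ by (6.6), and $\bar H_{uu}\ge0$ if (5.1) holds. Under (5.1), the expression is therefore well defined in $(-\infty,+\infty]$. For $m\equiv1$ it is the usual second derivative, formula (4.2) of Casas and Dhamo (2011).

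**Theorem 6.2** *For box constraints and a $C^2$ function $l$ as above, assume (6.5) and (6.6). The following statements are equivalent.*

*(i) There are $\delta,\varepsilon>0$ such that*

$$
J(u)\ge J(\bar u)+\delta\int_\Gamma\frac{|u-\bar u|^2}{m}\,d\sigma\qquad\forall u\in U_{ad}\text{ with }\|y_u-\bar y\|_{L^\infty(\Omega)}\le\varepsilon .
$$

*(ii) There is $\mu>0$ such that*

$$
h(x,s)\ge\mu\frac{|s-\bar u(x)|^2}{m(x)}\qquad\forall s\in U(x),\ \text{for a.e. }x\in\Gamma,\tag{6.8}
$$

*and $J''(\bar u)\xi^2>0$ for all $\xi\in C_{\bar u}^m\setminus\{0\}$.*

*Proof.* By Theorem 5.1, (i) implies (6.8), so we may assume (6.8) throughout. Then (M) follows from (6.6), and (L$_p$) follows from (6.7). By (3.4) and (6.7), (i) implies statement (a) of Theorem 6.1. By (6.8), inequality (6.4) implies (i). Hence (i) is equivalent to positivity of $\mathcal J_p$ on nonzero functions, and it remains to prove

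$$
\mathcal J_p(z)=\begin{cases}J''(\bar u)\xi^2&\text{if }z=z_\xi\text{ with }\xi\in C_{\bar u}^m,\\+\infty&\text{otherwise.}\end{cases}\tag{6.9}
$$

*Lower bound.* Take sequences as in (6.2) with finite lower limit, and pass to a subsequence realizing it. Put $v_k=u_k-\bar u$ and $\xi_k=v_k/t_k$. By (6.1), $D(u_k)\le Ct_k^2$. Thus $\xi_k$ is bounded in $L_m^2$ and $e_{u_k}/t_k$ is bounded in $L^2(\Gamma)$. We may assume that $v_k\to0$ a.e. and $\xi_k\rightharpoonup\xi$ in $L_m^2$. Then $Tz=\xi$, and $\xi$ satisfies the sign conditions of the cone.

By Taylor's formula,

$$
h(x,u_k)=\bar H_uv_k+\tfrac12\alpha_kv_k^2,\qquad e_{u_k}=\beta_kv_k,
$$

where $\alpha_k,\beta_k$ are uniformly bounded and converge a.e. to $\bar H_{uu},\bar H_{yu}$. Egorov's theorem provides increasing sets $G_j$, exhausting $\Gamma$ up to a null set, on which these convergences are uniform and $m,1/m,\bar H_u$ are bounded. In particular, $\xi_k\rightharpoonup\xi$ in $L^2(G_j)$.

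Since $h\ge0$ on an interval, $\bar H_u\xi_k\ge0$. Moreover,

$$
\frac1{t_k}\int_{G_j}\bar H_u\xi_k\,d\sigma\le\frac{D(u_k)}{t_k^2}+C\|\xi_k\|^2_{L^2(G_j)}\le C_j .
$$

It follows that $\bar H_u\xi=0$ a.e., so $\xi\in C_{\bar u}^m$. Using $h\ge0$ again, and $\bar H_{uu}\ge0$ on $\Gamma_0$, we obtain

$$
\liminf_{k\to\infty}\frac{2D(u_k)}{t_k^2}\ge\liminf_{k\to\infty}\int_{G_j\cap\Gamma_0}\alpha_k\xi_k^2\,d\sigma\ge\int_{G_j}\bar H_{uu}\xi^2\,d\sigma .
$$

Finally, $e_{u_k}/t_k\rightharpoonup\bar H_{yu}\xi$ in each $L^2(G_j)$, and hence in $L^2(\Gamma)$. Letting $j\to\infty$ proves "$\ge$" in (6.9).

*Upper bound.* Let $\xi\in C_{\bar u}^m$, and define $\xi_k=\xi\chi_{F_k}$, where

$$
F_k=\{|\xi|\le k,\ \ u_a\le\bar u+\xi/k\le u_b\}.
$$

The sets $F_k$ increase to $\Gamma$ up to a null set. Thus $\xi_k\to\xi$ in $L_m^2$, and also in $(W^{1,p'})^*$.

For $0<t\le1/k$, the control $u=\bar u+t\xi_k$ is feasible. Since $\bar H_u\xi_k=0$, dominated convergence gives, as $t\to0$,

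$$
\frac2{t^2}\Big(D(u)+t\int_\Gamma e_uz_\xi\,d\sigma\Big)\to\int_\Gamma(\bar H_{uu}\xi_k^2+2\bar H_{yu}z_\xi\xi_k)\,d\sigma .
$$

Choose $t_k\le1/k$ so that the two sides differ by at most $1/k$. Letting $k\to\infty$ gives $\mathcal J_p(z_\xi)\le J''(\bar u)\xi^2$. ∎

**Remark 6.2** Theorem 6.2 contains Theorem 6.2 of Casas and Dhamo (2011). Take $n=2$ and $m\equiv1$, and intersect $U(x)$ with $[\bar u(x)-\varepsilon,\bar u(x)+\varepsilon]$. This does not change the critical cone.

In their setting $l_{uu}$ is Lipschitz in $u$, and stationarity gives $\bar H_uv=|\bar H_u||v|$ for $v=s-\bar u$. By (1.2), we have $h\ge(\mu/2-C\varepsilon)v^2$ where $|\bar H_u|\le\tau$, and $h\ge(\tau/\varepsilon-C)v^2$ elsewhere. Hence (6.8) holds for small $\varepsilon$.

They require positivity of $J''(\bar u)$ only on bounded critical directions. By truncation, this gives $J''(\bar u)\ge0$ on $C_{\bar u}^1$. Suppose that $J''(\bar u)\xi^2=0$ for some $\xi\in C^1_{\bar u}$. With $Q(\cdot,\cdot)$ the symmetric bilinear form of $Q$, let $\eta\in W^{1,p'}$ solve

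$$
\langle T\zeta,\eta\rangle=Q(z_\xi,\zeta)+\int_\Gamma\bar H_{yu}\xi\zeta\,d\sigma\qquad\forall\zeta\in W^{1,p}.
$$

Differentiating at $\theta=0$ along $\xi+\theta\xi\chi_F$, for arbitrary measurable $F$, yields $\xi(\bar H_{uu}\xi+\bar H_{yu}z_\xi+\eta)=0$ a.e. Theorem 3.1 also gives $z_\xi\in W^{1,p'}$. Since $p'>2=n$, both $z_\xi$ and $\eta$ are bounded, and then so is $\xi$, by (1.2). Thus $\xi=0$ and (ii) holds. Their conclusion follows from (i) and Theorem 2.1.

**Example 6.1** Let $\Omega$ be the unit disc, with polar angle $\theta$. Take $a=I$, $f=y$, $U=[-1,1]$ and $\bar u=-\operatorname{sign}(\sin\theta)$. For $0<\beta\le1$ and $\kappa>0$, let

$$
l=\operatorname{sign}(\sin\theta)|\sin\theta|^\beta u,\qquad L=-\frac\kappa2(y-\bar y(x))^2 .
$$

Then $\bar\varphi=0$ and $h=|\sin\theta|^\beta|s-\bar u|$. Condition (1.2) fails, (6.8) holds with $m=|\sin\theta|^{-\beta}$, and the critical cone is $\{0\}$.

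If $\beta<1$, then $m\in L^1(\Gamma)$, and Theorem 6.2 shows that $\bar u$ is a strong local minimizer for every $\kappa$.

If $\beta=1$, then $m$ belongs to weak $L^1$ but not to $L^1$. Let $u_\varepsilon$ be obtained by reversing the sign of $\bar u$ on the arc $0<\theta<\varepsilon$. We have $D(u_\varepsilon)\le\varepsilon^2$ and $\int_\Omega w_{u_\varepsilon}dx=2\varepsilon$. Therefore

$$
J(u_\varepsilon)-J(\bar u)=D(u_\varepsilon)-\frac\kappa2\|w_{u_\varepsilon}\|_{L^2(\Omega)}^2\le\Big(1-\frac{2\kappa}\pi\Big)\varepsilon^2 .
$$

For $\kappa>\pi/2$, the control $\bar u$ is not a strong local minimizer. Thus Theorem 6.2 fails for weights in weak $L^1$.

Corollary 6.1 still applies when $\beta=1$. For $F=\{|\sin\theta|\le t\}$, the integral in (5.4) is of order $t$, while $\operatorname{cap}(F)\to0$ as $t\to0$. Growth in $H^1(\Omega)$ therefore fails for every $\kappa$. For $p\in(p_0,2)$, however, (L$_p$) holds by Remark 5.1, with $\mu$ independent of $\kappa$, and

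$$
\mathcal J_p(z)\ge2\mu[Tz]_p^2-\kappa\|z\|_{L^2(\Omega)}^2 .
$$

So growth in $W^{1,p}$ holds for small $\kappa$.

## A. Trace inequalities and regularity for measurable coefficients

The first result is a subcritical form of Adams' trace theorem.

**Lemma A.1** *Let $\nu\ll dx+d\sigma$ satisfy (2.1) with some $\lambda\ge0$. If $1<q\le s<\infty$ and $n/q-1<\lambda/s$, then $W^{1,q}\subset L^s(\nu)$ compactly. The norm of the embedding is bounded in terms of $\Omega,q,s,\lambda,K$.*

*Proof.* Extend $\psi\in C^\infty(\bar\Omega)$ to a function with compact support in a fixed ball $B$, and let $g$ be the modulus of its gradient. Then $\|g\|_{L^q}\le C\|\psi\|_{1,q}$ and

$$
|\psi(x)|\le C\int_B|x-\xi|^{1-n}g(\xi)\,d\xi .
$$

If $q>n$, put $\beta=0$. Otherwise choose $\beta<\lambda$ with $\beta/s>n/q-1$. In both cases $(n-1-\beta/s)q'<n$. Hölder's inequality with exponents $s$, $sq/(s-q)$ and $q'$ gives

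$$
|\psi(x)|^s\le C\|g\|_{L^q}^{s-q}\int_B|x-\xi|^{-\beta}g(\xi)^q\,d\xi .
$$

By (2.1), $\int|x-\xi|^{-\beta}d\nu(x)\le CK$ uniformly in $\xi$. Integration and density prove the embedding, which also holds for a slightly larger $s$. A bounded sequence in $W^{1,q}$ has a subsequence converging a.e. in $\Omega$ and on $\Gamma$, hence $\nu$-a.e. Vitali's theorem gives compactness. ∎

**Theorem A.1** *Let $A$ be a bounded measurable matrix with $A\xi\cdot\xi\ge\alpha_a|\xi|^2$, and let $c\ge0$ be bounded. Let $\nu$ be a Morrey measure with $(1+|b|^2)dx\le\nu$, and let $|g|\le1$. Suppose that $w\in H^1(\Omega)$ satisfies*

$$
\int_\Omega\{A\nabla w\cdot\nabla\psi+(b\cdot\nabla w+cw)\psi\}\,dx=\int_{\bar\Omega}g\psi\,d\nu\qquad\forall\psi\in H^1(\Omega).
$$

*Then $w\in C^\alpha(\bar\Omega)\cap W^{1,q_0}$ for some $\alpha>0$ and $q_0>2$, and $|\nabla w|^2dx$ is a Morrey measure.*

*The norm $\|w\|_{L^\infty}$ is bounded in terms of $\Omega,\alpha_a,K,\lambda$ and $\|w\|_{1,2}$. The Hölder exponent and norm depend in addition only on $\|A\|_{L^\infty}$ and $\|c\|_{L^\infty}$.*

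*Proof.* Take $s>2$ from (2.2).

*Boundedness.* For $k>0$, test with $w_k=(w-k)^+$ and put $\pi(k)=\nu(\{w>k\})$. Since $cww_k\ge0$ and $(1+|b|^2)dx\le\nu$, Hölder's inequality and (2.2) give

$$
\|w_k\|_{1,2}^2\le C\pi(k)^{1/2-1/s}\|w_k\|_{1,2}^2+C\pi(k)^{1-1/s}\|w_k\|_{1,2}.
$$

We have $\pi(k)\le C\|w\|_{1,2}^sk^{-s}$, so the first term on the right can be absorbed for $k\ge k_0$. Consequently,

$$
(k'-k)^s\pi(k')\le C\pi(k)^{s-1}\qquad\text{for }k'>k\ge k_0 .
$$

As $s-1>1$, the iteration lemma of Stampacchia (1965) bounds $w$ from above. The same argument applies to $-w$. After multiplying $\nu$ by a constant, we may now include $cw$ in the right-hand side.

*Morrey estimate.* Near a boundary point, flatten $\Gamma$ by a bi-Lipschitz map and reflect $w$ evenly. This produces an interior equation of the same form and preserves (2.1) and (2.2), up to constants. It is thus enough to consider interior balls.

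Let $w_0\in w+H_0^1(B_r)$ solve $\operatorname{div}(A\nabla w_0)=0$ in $B_r$. Put $\psi=w-w_0$ and $\Phi(r)=\int_{B_r}|\nabla w|^2dx$. With $\gamma=\lambda(1/2-1/s)>0$, we have

$$
\alpha_a\|\nabla\psi\|_{L^2}^2\le\big(\Phi(r)^{1/2}+\nu(B_r)^{1/2}\big)\|\psi\|_{L^2(\nu)},\qquad\|\psi\|_{L^2(\nu)}\le Cr^\gamma\|\nabla\psi\|_{L^2}.
$$

Hence $\|\nabla\psi\|_{L^2}^2\le Cr^{2\gamma}\Phi(r)+Cr^\lambda$ for $r\le1$. The De Giorgi–Nash theorem and Caccioppoli's inequality give $\alpha_0>0$ such that

$$
\int_{B_\rho}|\nabla w_0|^2dx\le C(\rho/r)^{n-2+2\alpha_0}\int_{B_r}|\nabla w_0|^2dx,\qquad\rho\le r.
$$

Therefore

$$
\Phi(\rho)\le C\big[(\rho/r)^{n-2+2\alpha_0}+r^{2\gamma}\big]\Phi(r)+Cr^\lambda .
$$

Choose $0<\alpha<\alpha_0$ with $n-2+2\alpha\le\lambda$. The iteration lemma in Giaquinta (1983, Chapter III, Lemma 2.1) yields $\Phi(r)\le Cr^{n-2+2\alpha}$ for small $r$. Thus $|\nabla w|^2dx$ is a Morrey measure, and Morrey's Dirichlet growth theorem gives $w\in C^\alpha(\bar\Omega)$.

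*Higher integrability.* With $T^A$ from (3.2), the equation gives $|\langle T^Aw,\psi\rangle|\le C\|\psi\|_{L^2(\nu)}$. By (2.2), $T^Aw\in(W^{1,q_0'})^*$ for $q_0>2$ close to $2$. Gröger's theorem and the injectivity of $T^A$ on $H^1(\Omega)$ imply $w\in W^{1,q_0}$. ∎
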